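# The Price of Strategic Reporting in Second-Price Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

In auto-bidding, an advertiser reports a constraint to an agent that bids on its behalf. If advertisers report their target cost-per-acquisition (tCPA) truthfully, the second price auction (SPA) achieves at least half of the optimal welfare. Alimohammadi, Mehta and Perlroth showed that an advertiser can gain by misreporting. We ask how much of the welfare guarantee remains at the subgame perfect equilibria of their two-stage game. We assume that advertisers maximize value and never overstate their constraints, and that auto-bidders bid uniformly.

With $n$ tCPA-advertisers, the price of anarchy of pure equilibria is exactly $2n-2$. It is at most $2n-1$ when randomization is allowed. A linear loss can be unavoidable. For every $n\ge3$ we construct a market in which, for all large caps on bid multipliers, a possibly randomized equilibrium exists and *every* equilibrium loses a factor arbitrarily close to $n-1$. This holds however the platform selects among the auto-bidders' equilibria. For budget-advertisers, the price of anarchy of pure equilibria in budget-weighted Nash welfare is $(1+o(1))\,n/(e\ln n)$.

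The tCPA upper bounds follow from a guarantee that a truthful advertiser receives in every bidding equilibrium. The main construction is an unraveling argument: once its predecessors understate their targets, each advertiser strictly prefers to do the same.

## 1 Introduction

An auto-bidding market has two layers of decisions. Advertisers choose budgets or targets, and auto-bidders turn these constraints into bids on individual queries. Most welfare analyses treat the constraints as given. The basic result of this kind is that every bidding equilibrium of SPA obtains at least half of the optimal liquid welfare (Aggarwal et al., 2019).

Alimohammadi, Mehta and Perlroth (2023) made the first layer strategic. In their game, advertisers report constraints and the auto-bidders then reach an equilibrium. They showed that SPA is not *auto-bidding incentive compatible* (AIC): a lower report can move the bidding equilibrium in the advertiser's favor.

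This result says that truthful reporting may fail to be an equilibrium, but it does not describe the equilibria that take its place. The factor of two measures welfare at the *reported* targets, so it gives no direct guarantee once reports are strategic. We therefore ask: **how inefficient is SPA when the reports are themselves in equilibrium?**

One might expect another constant factor, since every advertiser can fall back on the truth. One might also expect the platform to avoid a large loss by steering the auto-bidders to a good equilibrium. Both expectations are wrong.

### 1.1 Main Results

Throughout, advertisers are value maximizers who do not overstate their constraints, and auto-bidders bid uniformly. The solution concept is subgame perfect equilibrium (SPE). In the tCPA model, bid multipliers have a cap. The upper bounds hold for every cap, and the lower bounds hold for all sufficiently large caps.

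We begin with a market that has a pure SPE losing a factor close to $2n-2$ (Theorem 2.1). In it, $n-2$ advertisers report almost nothing, and each would be strictly worse off reporting the truth. We then prove that this is the worst case (Theorem 4.1). Thus strategic reporting does not worsen the guarantee for two advertisers, and each further advertiser adds exactly two to it.

That example depends on which bidding equilibrium follows a deviation. Our main result, Theorem 5.1, removes this dependence. It gives a market with optimal welfare about $n-1$, in which truthful reports guarantee welfare about $n-2$. Yet every SPE has welfare about $1$. This holds for every selection of bidding equilibria, and for mixed and correlated reports.

Finally, we consider advertisers who have only budgets. Their values have no common unit, so we use budget-weighted Nash welfare. Truthful reports lose at most a factor of two, while the worst pure SPE loses $(1+o(1))\,n/(e\ln n)$ (Theorem 6.1).

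| Advertisers | Reports | Worst-case loss in SPA |
|---|---|---|
| tCPA | Truthful | $2$ (Aggarwal et al., 2019) |
| tCPA | Worst pure SPE | exactly $2n-2$ |
| tCPA | Worst SPE | between $2n-2$ and $2n-1$ |
| tCPA | Best SPE, $n\ge3$ | between $n-1$ and $2n-1$ |
| Budget | Worst pure SPE, Nash welfare | $(1+o(1))\,n/(e\ln n)$ |

*Table 1: Main results. Each row ranges over markets that have an equilibrium of the stated kind.*

We do not determine the exact constant for the best SPE.

### 1.2 Related Work

The factor of two for fixed constraints is due to Aggarwal et al. (2019). Later work studies how boosts, randomization and non-truthful pricing affect it (Deng et al., 2021; Mehta, 2022; Liaw et al., 2022). Anagnostides et al. (2026) study the complexity of finding the best bidding equilibrium. These papers take the reports as given.

A second line of work shows that misreporting can be profitable. Besides Alimohammadi et al. (2023), it includes Conitzer et al. (2022) for second-price pacing, Li and Tang (2022) for return-on-spend targets, and Kolumbus and Nisan (2022) for regret-minimizing agents. Liaw and Zhu (2025) prove that SPA satisfies two relaxations of AIC, either with non-uniform bids or with two uniformly bidding advertisers. Our question concerns welfare when all advertisers report strategically.

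The closest work is Feng, Lucier and Slivkins (2024), who study the reporting game for *first-price* pacing with general preferences. They bound its price of anarchy by $2$ for pure equilibria and by $4$ for mixed and Bayes–Nash equilibria. They also show a linear loss when advertisers are not allowed to declare budgets. In our setting every advertiser can state its preferences exactly, and the loss comes from the second-price rule (see Remark 4.3).

Our constructions borrow three ideas. Blocks $A$ and $B$ in Section 2 are a version of the usual tight example for the factor of two. Using one bidder to set another's price, and so invert a signal, is standard in hardness proofs (Chen et al., 2021; Li and Tang, 2022). The link block in Section 5 was found by prescribing the ratio of two advertisers' payments and solving for the valuations, as Alimohammadi et al. (2023) do for first price auctions.

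## 2 Warm Up: The Truth Can Be Punished

We first show how an equilibrium can lose a linear factor. All true targets equal $1$. In a bidding equilibrium, each auto-bidder bids a multiple $\mu_a$ of its values. The multiplier lies between the reported target and a cap $M$, and the reported constraint is tight unless $\mu_a=M$. Section 3 gives the formal definitions.

**Theorem 2.1.** *For every $n\ge2$ and $c<2n-2$, there is a market with $n$ tCPA-advertisers that, for all large caps, has a pure SPE whose welfare $W$ satisfies $\mathrm{OPT}>cW$.*

*Proof.* There are two incumbents $H,P$ and $m=n-2$ challengers. The queries form the blocks in Table 2, each of measure one. Let $\varepsilon>0$ be small and $M\ge3\varepsilon^{-2}$.

| | $A$ | $B$ | $C_i$ | $D_i$ | $E_i$ |
|---|---|---|---|---|---|
| $H$ | $1+(4m+3)\varepsilon$ | $\varepsilon^2$ | $\varepsilon$ | $\varepsilon^3$ | $0$ |
| $P$ | $(2m+2)\varepsilon^2$ | $1+2\varepsilon-\varepsilon^2$ | $0$ | $\varepsilon$ | $\varepsilon^2$ |
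| Challenger $i$ | $0$ | $0$ | $1$ | $1$ | $\varepsilon$ |

*Table 2: Values. A challenger has no value for another challenger's blocks.*

The incumbents report $1$ and the challengers report $\varepsilon$. Select the multipliers $\mu_H=M$, $\mu_P=1$ and $\mu_i=2\varepsilon$.

1. *Allocation.* Challenger $i$ wins $E_i$, and $H$ wins all remaining blocks.
2. *Constraints.* Challenger $i$ pays $\varepsilon^2$ for value $\varepsilon$, so its constraint is tight. Advertiser $P$ wins and pays nothing. Advertiser $H$ is at the cap and pays $1+(4m+2)\varepsilon+(2m+1)\varepsilon^2$, which is less than its value for $A$.

Suppose challenger $i$ makes any other report in $(0,1]$. Select $\mu_H=\mu_P=2/\varepsilon$, $\mu_i=1$, and $\mu_j=\varepsilon$ for the other challengers. Put $s=1+(m-1)\varepsilon$.

1. *Allocation.* Advertiser $H$ wins $A$ and every $C_j$. Advertiser $P$ wins $B$ and every $D_j$ and $E_j$. The challengers win nothing.
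2. *Constraints.* Advertiser $H$ pays $(4m+4)\varepsilon+s=1+(5m+3)\varepsilon$. Advertiser $P$ pays $2\varepsilon+(1+\varepsilon)s=1+(m+2)\varepsilon+(m-1)\varepsilon^2$. Each payment equals the value won.

This is a bidding equilibrium in which the deviator is strictly worse off. Advertiser $H$ already wins everything it values. If $P$ lowers its report, the original multipliers remain a bidding equilibrium, and we select them. At all other profiles, select any bidding equilibrium; one exists by Lemma 3.2.

We have a pure SPE. Its welfare tends to $1$ as $\varepsilon\to0$, whereas $\mathrm{OPT}\ge2+2m=2n-2$. ∎

The incumbents can afford to displace only one truthful challenger. Since deviations are unilateral, the same money deters all of them.

## 3 Model

There are $n\ge2$ advertisers and a continuum of single-slot queries. The query set is a finite union of intervals with Lebesgue measure. Advertiser $a$ has an integrable valuation $v_a\ge0$. An allocation consists of measurable functions $x_a\ge0$ with $\sum_a x_a=1$.

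Until Section 6, all advertisers are tCPA-advertisers. We absorb each true target into $v_a$, so that all true targets equal $1$.

### Auto-bidder agents

Given a report $t_a$, the auto-bidder bids $\mu_av_a(q)$ on query $q$. Let $p(q)$ be the second-highest bid, and write
$$V_a=\int x_av_a,\qquad S_a=\int x_ap$$
for value and spend. Fix a cap $M\ge1$. We use the equilibrium notion of Li and Tang (2022), with a common cap on the $\mu_a$.

**Definition 3.1 (Bidding equilibrium).** A bidding equilibrium for reports $t$ is a pair $(\mu,x)$ such that:

1. $t_a\le\mu_a\le M$ for all $a$;
2. each query is allocated among its highest bidders;
3. $S_a\le t_aV_a$, with equality if $\mu_a<M$.

**Lemma 3.2.** *For every $t\in(0,1]^n$, the set of value vectors $(V_a)_a$ of bidding equilibria is nonempty and compact. As a correspondence in $t$, it has a closed graph.*

The proof is a standard fixed-point argument, given in Appendix A.

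### Advertisers

Advertiser $a$ chooses $t_a\in(0,1]$ to maximize $V_a$. As in Liaw and Zhu (2025), a report cannot exceed the true target, so the true constraint always holds. Liquid welfare, revenue and optimal welfare are
$$W=\sum_aV_a,\qquad \mathrm{Rev}=\int p\le W,\qquad \mathrm{OPT}=\int\max_av_a .$$

### Game and equilibrium

A *selection* assigns a lottery over bidding equilibria to each report profile, with expected values that are Borel measurable in the reports. An *SPE* is a selection together with a possibly mixed Nash equilibrium of the resulting reporting game. It is *pure* if neither the reports nor the selection are randomized.

The *price of anarchy* of a class of SPEs is the supremum of $\mathrm{OPT}/\mathbb E[W]$ over markets, caps and SPEs in that class.

## 4 The Worst Equilibrium

This section shows that the warm-up example is tight.

**Theorem 4.1.** *With $n\ge2$ tCPA-advertisers, every pure SPE of SPA satisfies*
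$$\mathrm{OPT}\le nW+(n-2)\,\mathrm{Rev}\le(2n-2)\,W.$$
*Hence the price of anarchy of pure SPEs is exactly $2n-2$. Every SPE satisfies $\mathrm{OPT}\le(2n-1)\,\mathbb E[W]$.*

### 4.1 Proof of Theorem 4.1

A deviation can change every bid in the market, so we cannot evaluate it at the old prices. Step 1 gives a guarantee that depends only on the rivals' reports. Step 2 adds up these guarantees query by query.

#### Step 1: What the Truth Guarantees

Let $r_a=t_av_a$ be the reported value of $a$. At each query, let $r^{(1)}_{-i}\ge r^{(2)}_{-i}$ be the two largest reported values among the rivals of $i$, with $r^{(2)}_{-i}=0$ if $n=2$. Define
$$e_i=\max\{v_i,r^{(2)}_{-i}\}-r^{(1)}_{-i}.$$

**Lemma 4.2.** *If $t_i=1$, then $V_i\ge\int e_i$ in every bidding equilibrium.*

*Proof.* Suppose a rival $j$ wins part of a query. The price is at least the reported value of every advertiser other than $j$. Hence $p\ge\max\{v_i,r^{(2)}_{-i}\}$, and so $p-r_j\ge e_i$. We also have $e_i\le v_i$. Therefore
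$$e_i\le x_iv_i+\sum_{j\ne i}x_j(p-r_j).$$
Integrate and use $S_j\le t_jV_j$. ∎

#### Step 2: Adding the Guarantees

Fix a query, and let $r^{(1)}\ge r^{(2)}$ be the two largest reported values overall. Let $j$ attain $r^{(1)}$, and let $o$ attain $v_{\max}=\max_av_a$. By definition,
$$e_j\ge v_j-r^{(2)},\qquad e_i\ge\max\{v_i,r^{(2)}\}-r^{(1)}\quad(i\ne j).$$
Whether or not $j=o$, the sum of $e_i$ over $\{j,o\}$ is at least $v_{\max}-r^{(2)}$. Every other term is at least $r^{(2)}-r^{(1)}$. Thus, for every set $N\supseteq\{j,o\}$ with $|N|\ge2$,
$$\sum_{i\in N}e_i\ \ge\ v_{\max}-r^{(2)}-(|N|-1)\big(r^{(1)}-r^{(2)}\big)\ \ge\ v_{\max}-(|N|-1)\,r^{(1)}.\tag{1}$$

*General SPEs.* Every winner $\omega$ of a query satisfies $r^{(1)}\le v_\omega+p$. Hence $\int r^{(1)}\le2W$ in every bidding equilibrium. No advertiser gains by reporting $1$, so Lemma 4.2 and (1) give
$$\mathbb E[W]\ge\mathbb E\int\sum_ie_i\ge\mathrm{OPT}-2(n-1)\,\mathbb E[W].$$

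*Pure SPEs.* Let $k$ have the largest multiplier in the bidding equilibrium that is played. Every winner $\omega$ of a query then has $v_\omega\ge v_k$. We claim that
$$\mathbf 1\{\omega=k\}\,v_k+\sum_{i\ne k}e_i\ \ge\ v_{\max}-(n-1)v_\omega-(n-2)p.\tag{2}$$

If $r^{(1)}\le v_\omega$, then $e_i\ge v_i-v_\omega$ for all $i$. Since $v_\omega\ge v_k$, we also have $\mathbf 1\{\omega=k\}v_k+\sum_{i\ne k}v_i\ge v_{\max}$. This gives (2).

If $r^{(1)}>v_\omega$, then neither $j$ nor $o$ belongs to $\{\omega,k\}$, and $p\ge r^{(1)}$. For $n\ge3$, apply (1) to all advertisers except $k$. For $n=2$, we have $j=o$ and $\omega=k$, so $e_j\ge v_{\max}-v_\omega$. Again (2) holds.

Average (2) over $\omega$ with weights $x_\omega$, and integrate. By Lemma 4.2 and the equilibrium condition, the left side is at most $W$. Hence $W\ge\mathrm{OPT}-(n-1)W-(n-2)\mathrm{Rev}$. Theorem 2.1 gives tightness. ∎

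**Remark 4.3.** Consider instead a first price auction in which each auto-bidder bids $t_av_a$. An advertiser that raises its report to $1$ keeps its queries and gains those it values above the winning bid. In a pure equilibrium there are almost no such queries, so the allocation is efficient.

## 5 The Best Equilibrium

In Section 2, the platform could hope to select different bidding equilibria, and the challengers could hope to coordinate on higher reports. We now give a market in which no selection and no equilibrium of the reporting game avoids the loss.

**Theorem 5.1.** *For every $n\ge3$ and $\varepsilon>0$, there is a market with $n$ tCPA-advertisers and $\mathrm{OPT}\ge n-1-\varepsilon$ such that the following hold for all sufficiently large caps.*

1. *Under truthful reports, every bidding equilibrium has $W\ge n-2-\varepsilon$.*
2. *Every SPE has $W\le1+\varepsilon$ almost surely. So does every correlated equilibrium of the reporting game, under every selection.*
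3. *An SPE exists, possibly with randomization.*

### 5.1 Proof of Theorem 5.1

The market has an incumbent $H$, a small advertiser $G$, and challengers $1,\dots,m$, where $m=n-2$. Each challenger has a *main block* worth almost $1$ and a tiny *side block*.

The incumbent has about one unit of money and buys the main blocks in order. It can therefore always take the main block of challenger 1. A high report by that challenger only drains $H$ and lowers its bids. Those bids set the prices paid by $G$, which responds by bidding much more and taking more of the side block. So challenger 1 strictly prefers a low report. Then $H$ has enough money left for challenger 2, and the argument repeats.

Steps 1 and 2 define the market and describe its bidding equilibria. Step 3 shows that $H$ and $G$ do not make low reports. Step 4 proves the unraveling, and Step 5 concludes.

#### Step 1: The Market

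Fix $\eta\in(0,1/20]$ and set
$$w=1-4\eta,\qquad\delta=\frac{\eta}{2m},\qquad\theta=\frac{\eta}{100},\qquad\Lambda=2\ln\frac2\delta,\qquad\beta=\frac{\eta^2\delta}{128\Lambda}.$$
A large constant $L$, depending only on $m$ and $\eta$, is fixed in Step 2. The parameter $\xi>0$ is chosen last, and $M\ge\xi^{-2}$. Statements made "for small $\xi$" hold uniformly over these caps, the reports and the bidding equilibria.

Each block is a copy of $(0,1)$ with coordinate $u$. Let $f(u)=L\beta u^{\beta-1}e^{-Lu^\beta}$, which decreases from $\infty$ to $f(1)>0$.

| Block | $H$ | $G$ | Challenger $i$ |
|---|---|---|---|
| Home of $H$ | $1$ | $0$ | $0$ |
| Home of $G$ | $0$ | $\eta$ | $0$ |
| Link | $\xi\eta$ | $\xi f(u)$ | $0$ |
| Main $i$ | $\xi w\theta^i(1+\eta u)$ | $0$ | $w$ |
| Side $i$ | $0$ | $\xi^2u^\xi$ | $\xi^2$ |

*Table 3: Values. A challenger values only its own two blocks.*

Each home block is won for free. Write $h=\xi\mu_H$ and $\gamma=\xi\mu_G$. Advertiser $G$ wins an interval $(0,y)$ of the link, and challenger $i$ wins an interval $(0,y_i)$ of its main block. Thus $V_H=1+\xi\pi_H$ and $V_G=\eta+\xi\pi_G$, where
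$$\pi_H=\eta(1-y)+\sum_iw\theta^i\int_{y_i}^1(1+\eta u)\,du,\qquad 0\le\pi_G-\big(1-e^{-Ly^\beta}\big)\le m\xi.\tag{3}$$
The sum in $\pi_H$ is at most $2\theta$, so $0\le\pi_H\le1$.

Put $z=Ly^\beta$ and define
$$F(y)=\frac{1-e^{z-L}}{\beta z}\quad(0<y\le1),\qquad F(y)=0\quad(1\le y\le\infty).$$
The function $F$ decreases strictly from $\infty$ to $0$ on $(0,1]$. If $y<1$, the two bids agree at $y$, so
$$\gamma=\frac{\eta h}{f(y)}=\frac{\eta hy\,e^z}{\beta z}.\tag{4}$$
On the link, $G$ pays $\eta hy$ and $H$ pays $\gamma(e^{-z}-e^{-L})=\eta hyF(y)$.

We record two bounds for small $\xi$. The bids of $H$ outside its home total at most $(\eta+2\theta)h\le h/16$. Either $H$ spends at least $t_H$ or it is at the cap, so $h\ge16t_H$. The constraint of $G$ gives $hy\le2t_G$. Hence
$$h\ge16t_H,\qquad y\le\frac{t_G}{8t_H}.\tag{5}$$
Similarly, either $\mu_G=M$ or $\eta t_G\le S_G\le\mu_G(\xi+m\xi^2)$. So $\mu_G\ge2$ for small $\xi$ whenever $t_G$ is bounded away from zero.

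**Claim 5.2.** *Let $\xi<1$. If $\mu_G\ge2$ and $\theta^ih>(1+\xi)t_i$, then*
$$y_i=0,\qquad\mu_i=(1+\xi)t_i,\qquad V_i=\xi^2\Big(\frac{(1+\xi)t_i}{\mu_G}\Big)^{1/\xi}.$$

*Proof.* Challenger $i$ wins a positive measure $\min\{1,(\mu_i/\mu_G)^{1/\xi}\}$ of its side block. Its average price there, per unit of value, is $\min\{\mu_i,\mu_G\}/(1+\xi)$. Every query in its main block costs more than $t_i$ per unit of value.

Its constraint therefore forces $\mu_i\le(1+\xi)t_i$, and hence $y_i=0$. The challenger is below the cap, so its constraint is tight. This gives $\mu_i=(1+\xi)t_i$. ∎

#### Step 2: Equilibrium Characterization

As $\xi\to0$, bidding equilibria are governed by one equation. For $t\in[0,1]$ and $b>0$, let $Y=Y(t,b)$ be the point of $[0,1]$ closest to $2(t/b-1)/\eta$. Define
$$\varphi(t,b)=wt\,\frac{(1+\eta Y)(1-Y)}{1+\eta Y/2},\qquad\varphi(t,0)=0.$$
This will be the limiting payment of $H$ on a main block. The function $\varphi$ is continuous and nondecreasing in $b$. It is at most $w\min\{t,b\}$, and it equals $wt$ when $b\ge t$.

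**Lemma 5.3.** *Take a sequence of bidding equilibria with $\xi\to0$ and $t\to\bar t\in[0,1]^n$, where $\bar t_G>0$. Along a subsequence, $h\to\bar h<\infty$, $y\to\min\{1,\bar t_G/\bar h\}$, and*
$$\sum_i\varphi(\bar t_i,\theta^i\bar h)+\eta\,\bar t_G\,F(\bar t_G/\bar h)=\bar t_H.\tag{6}$$
*If $\bar h>0$, then also $y_i\to Y(\bar t_i,\theta^i\bar h)$.*

The proof is in Appendix B. Note that the left side of (6) is nondecreasing in $\bar h$.

We can now fix $L$. For each $i$, let $\Psi_i(h)=\sum_{j\ne i}\varphi(t_j,\theta^jh)$. This function is jointly continuous in the reports and $h$, and it is constant in $h$ for $h\ge\theta^{-m}$. By uniform continuity, there is $\rho>1$, depending only on $m$ and $\eta$, such that
$$h\ge1\ \text{ and }\ \Psi_i(h')-\Psi_i(h)\ge\delta/4\quad\Longrightarrow\quad h<\theta^{-m}\ \text{ and }\ h'\ge\rho h.\tag{7}$$
Choose $L$ so large that
$$\beta L(\theta^m/6)^\beta\ge1,\qquad e^{-L(1-2^{-\beta})}\le\frac{\eta\delta}{32},\qquad L(\theta^m/2)^\beta(1-\rho^{-\beta})\ge\Lambda.\tag{8}$$

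#### Step 3: The Reports of $H$ and $G$

In the next lemma, a gain or loss compares an arbitrary bidding equilibrium before a deviation with an arbitrary one after it. The threshold $y$ refers to the former.

**Lemma 5.4.** *There is $\Gamma>0$ such that the following hold for small $\xi$.*

1. *Suppose $y\ge1/2$, or suppose $t_G\ge1/2$ and $t_H\le1-\eta$. Then $H$ raises $\pi_H$ by at least $\Gamma$ by reporting $1$.*
2. *Suppose $t_G\le1/2$. By reporting $1$, advertiser $G$ lowers $\pi_G$ by at most $\Gamma^2/4$. If also $y\le1/2$, it raises $\pi_G$ by at least $\Gamma$.*

*Proof.* Consider any sequence of such pairs of equilibria with $\xi\to0$. Pass to a subsequence on which the reports and thresholds converge. It suffices to show that each claimed gain has a positive limit, and that the change in $\pi_G$ always has a nonnegative limit. Indeed, a failure of the uniform bounds would produce a sequence violating one of these properties. Primes denote quantities after the deviation.

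*Part 1.* If $y\ge1/2$, then $y'\le1/8$ by (5). By (3), the gain is at least $3\eta/8-2\theta>0$.

In the other case, (6) and (5) give $\bar h'>\bar h$ and $\bar h'\ge16$, so $\bar y'<\bar y$. If $\bar h=0$, then $\bar y=1$ and the previous bound applies. Otherwise $\bar y_i'\le\bar y_i$ for all $i$, and the limiting gain is positive by (3).

*Part 2.* By (3), it suffices to prove that $\bar y'>\bar y$ or $\bar y'=1$. Suppose instead that $\bar y\ge\bar y'$ and $\bar y'<1$.

Lemma 5.3 gives $\bar y'=1/\bar h'>0$ and $\bar t_H\ge\eta F(\bar y')>0$. By (5), $\bar t_G\ge8\bar t_H\bar y>0$, so Lemma 5.3 also applies before the deviation. It gives $\bar h\le\bar t_G/\bar y<\bar h'$. Using (6) twice,
$$\bar t_H=\sum_i\varphi(\bar t_i,\theta^i\bar h)+\eta\bar t_GF(\bar y)\le\sum_i\varphi(\bar t_i,\theta^i\bar h')+\frac\eta2F(\bar y')<\bar t_H,$$
a contradiction. ∎

**Corollary 5.5.** *For small $\xi$, every correlated equilibrium under every selection has $t_H>1-\eta$ and $t_G>1/2$ almost surely.*

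*Proof.* Let $\Delta_H$ and $\Delta_G$ be the changes in $\pi_H$ and $\pi_G$ when the respective advertiser switches to $1$. Put
$$Z=\Delta_H\,\mathbf 1\{t_H\le1-\eta\}+\frac2\Gamma\,\Delta_G\,\mathbf 1\{t_G\le1/2\}.$$
The equilibrium conditions imply $\mathbb E[Z]\le0$. We check that $Z>0$ whenever either indicator equals one.

- If $t_G>1/2$ and $t_H\le1-\eta$, then $Z\ge\Gamma$.
- If $t_G\le1/2$ and $y<1/2$, then $Z\ge-1+2=1$.
- If $t_G\le1/2$ and $y\ge1/2$, then $t_H\le1-\eta$ by (5). Hence $Z\ge\Gamma-\Gamma/2>0$.

Both indicators therefore vanish almost surely. ∎

#### Step 4: Unraveling

**Lemma 5.6.** *For small $\xi$, suppose that $t_H\ge1-\eta$, $t_G\ge1/2$, and $t_j\le2\delta$ for all challengers $j<i$.*

1. *The conclusions of Claim 5.2 hold for $i$ in every bidding equilibrium.*
2. *Every bidding equilibrium with $t_i\ge2\delta$ gives $i$ strictly less value than every bidding equilibrium with $t_i=\delta$ and the same other reports.*

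*Proof.* If either assertion fails for arbitrarily small $\xi$, apply Lemma 5.3 to a sequence of counterexamples. We work with the limits and omit the bars.

*Part 1.* Evaluate the left side of (6) at $3\theta^{-i}$. The earlier challengers contribute at most $2m\delta=\eta$, and challenger $i$ contributes at most $w$. The later challengers contribute at most $\sum_{j>i}3\theta^{j-i}\le4\theta$. The link contributes at most $\eta$, by the first condition in (8).

The total is at most $1-2\eta+4\theta<t_H$. Thus $h>3\theta^{-i}$ in the limit, and Claim 5.2 applies far enough along the sequence.

*Part 2.* Let unprimed quantities refer to $t_i\ge2\delta$ and primed ones to the report $\delta$. Both $h$ and $h'$ exceed $3\theta^{-i}$, so $y=t_G/h$ and $y'=t_G/h'$ are below $1/2$. Subtracting the two instances of (6) gives
$$\big[\Psi_i(h')-\Psi_i(h)\big]+\eta t_G\big[F(y')-F(y)\big]=w(t_i-\delta)\ge\delta/2.\tag{9}$$
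In particular, $h'>h$ and $z'<z$.

By (6), $F(y')\le2/\eta$. The second condition in (8) bounds both $e^{z-L}$ and $e^{z'-L}$ by $\eta\delta/32$. Hence $F(y')\ge1/(2\beta z')$, and
$$z>z'\ge\frac{\eta}{4\beta}\ge2.$$

We claim that $z-z'\ge\Lambda$. One of the two terms on the left of (9) is at least $\delta/4$. If it is the first, then (7) and (8) give
$$z-z'=L(t_G/h)^\beta\big(1-(h/h')^\beta\big)\ge L(\theta^m/2)^\beta(1-\rho^{-\beta})\ge\Lambda.$$
If it is the second, then
$$\frac\delta4\le F(y')-F(y)\le\frac{z-z'}{\beta zz'}+\frac{e^{z-L}}{\beta z}\le\frac{16\beta}{\eta^2}(z-z')+\frac\delta8,$$
and the definition of $\beta$ gives the claim.

Since $hy=h'y'=t_G$, equation (4) yields
$$\ln\frac{\gamma}{\gamma'}=(z-\ln z)-(z'-\ln z')\ge\frac{z-z'}2\ge\ln\frac2\delta.$$
Far enough along the sequence, therefore, $t_i/\mu_G<\delta/\mu_G'$. Claim 5.2 now gives $V_i<V_i'$, contradicting the choice of the sequence. ∎

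#### Step 5: Welfare and Existence

Choose $\eta$ with $4m\eta\le\varepsilon$, and then choose $\xi$ small. We have $\mathrm{OPT}\ge1+mw\ge n-1-\varepsilon$.

*Truthful reports.* On the main blocks, $H$ pays at least the value it takes from the challengers. Hence $W\ge V_H+mw-S_H\ge mw\ge n-2-\varepsilon$.

*Equilibrium reports.* Fix a selection and a correlated equilibrium. By Corollary 5.5, $t_H>1-\eta$ and $t_G>1/2$ almost surely. Suppose inductively that $t_j<2\delta$ almost surely for all $j<i$. If $t_i\ge2\delta$ had positive probability, then by Lemma 5.6 challenger $i$ would gain by replacing those reports with $\delta$.

Thus all challengers report less than $2\delta$. By Lemma 5.6, they all lose their main blocks. Consequently,
$$W\le(1+\xi)+(\eta+\xi+m\xi^2)+m\xi^2\le1+2\eta\le1+\varepsilon.$$

*Existence.* We use the following theorem of Simon and Zame (1990). Suppose finitely many players have compact metric strategy sets. Suppose the payoff correspondence is bounded and upper hemicontinuous, with nonempty, compact, convex values. Then it has a Borel selection whose game has a mixed Nash equilibrium.

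Restrict the reports to the box
$$t_H\in[1-\eta,1],\qquad t_G\in[1/2,1],\qquad t_i\in[\delta/M,2\delta].$$
By Lemma 3.2, the theorem applies to the convex hull of the equilibrium value vectors. Extend the resulting selection to all other reports by any Borel selection, which exists because the graph is closed.

No deviation out of the box is profitable. For $H$ and $G$, such a report is worse than $1$, by Lemma 5.4 and (5). For a challenger, a report above $2\delta$ is worse than $\delta$ by Lemma 5.6. A report below $\delta/M$ is worse than $\delta$ by Claim 5.2, since $2\le\mu_G\le M$. We have an SPE of the full game. ∎

## 6 Budget-Advertisers

Now suppose advertiser $a$ has a nonzero valuation and a budget $B_a>0$, normalized so that $\sum_aB_a=1$. It reports $b_a\in(0,B_a]$. A bidding equilibrium has uncapped multipliers $\mu_a\ge0$ and allocates queries among the highest bidders. It satisfies $S_a\le b_a$, with equality unless $a$ wins every query it values.

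We measure an allocation by its Nash welfare $\prod_aV_a^{B_a}$. Ratios of Nash welfare do not depend on the units of the valuations.

**Theorem 6.1.** *With $n$ budget-advertisers in SPA, the supremum ratio of optimal Nash welfare to the Nash welfare of a pure SPE is $(1+o(1))\,n/(e\ln n)$ as $n\to\infty$.*

*Proof of the upper bound.* Fix a pure SPE and an allocation $x^*$ with values $V_a^*$. Put $\rho_a=\max\{1,V_a^*/V_a\}$ and $R=\sum_ab_a$.

If $\rho_a>1$, then $b_a=S_a\le\mu_aV_a$. Also, $p\ge\mu_av_a$ wherever $x_a<1$. Hence, for every $a$,
$$b_a(\rho_a-1)\le\int(x_a^*-x_a)^+\,p.\tag{10}$$
Summing gives $\sum_ab_a\rho_a\le2R$. By Jensen's inequality, $\sum_ab_a\ln\rho_a\le R\ln2$. This step uses only the bidding equilibrium, so it also shows that truthful reports lose at most a factor of two.

Next apply (10) to the bidding equilibrium selected when $a$ reports $B_a$. Its value there is at most $V_a$, and its rivals spend at most $R$. Thus $\rho_a\le1+R/B_a$.

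The numbers $c_a=B_a-b_a$ sum to $1-R$. Since $c\mapsto c\ln(1+R/c)$ is concave,
$$\sum_ac_a\ln\rho_a\le(1-R)\ln\Big(1+\frac{nR}{1-R}\Big),$$
where the right side is $0$ if $R=1$. Combining the two bounds,
$$\prod_a\rho_a^{B_a}\le2^R\Big(1+\frac{nR}{1-R}\Big)^{1-R}\le K(R)\,\big(1+nR\,n^{-R}\big),$$
where $K(R)=2^RR^{-R}(1-R)^{-(1-R)}\le4$.

If $R\ge(\ln n)^{-1/2}$, this is $o(n/\ln n)$. Otherwise $K(R)=1+o(1)$, and the bound follows from $Rn^{-R}\le1/(e\ln n)$. ∎

*Proof of the lower bound.* Take $m=n-1$ large and $R=1/\ln m$. An incumbent $H$ has budget $R$, and each of $m$ challengers has budget $B=(1-R)/m$. Let $\varepsilon$ be small and put $s=B/(R-3m\varepsilon)<1$. Challenger $i$ shares three unit blocks with $H$, with values $(v_H,v_i)$ given by
$$C_i:(1,1),\qquad D_i:(\varepsilon^4,s),\qquad E_i:(\varepsilon^6,\varepsilon).$$
Bidding equilibria exist for all reports, by Appendix A.

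The incumbent reports $R$, and each challenger reports $b_0=\varepsilon^4+\varepsilon^6$. Select $\mu_H=1$ and $\mu_i=R/m$. Then $H$ wins every $C_i$, challenger $i$ wins $D_i\cup E_i$, and all reported budgets are spent.

Suppose challenger $i$ reports $b\ne b_0$. Set $\mu_H=\max\{1,b/b_0\}\le\varepsilon^{-4}$. Call a challenger *short* if its report is below $\mu_Hb_0$. These are all $j\ne i$ if $b>b_0$, and only $i$ otherwise.

A short challenger $j$ spends its report first on $E_j$ and then on $D_j$, tying with $H$ on the last block it buys from. If it stops in $E_j$, its multiplier is $\mu_H\varepsilon^5\le\varepsilon$. Otherwise $\mu_H\varepsilon^6<b_0$, and its multiplier is $\mu_H\varepsilon^4/s\le2\varepsilon^2/s\le\varepsilon$. So $H$ pays at most $3m\varepsilon$ on the blocks of short challengers.

Give the remaining challengers a common multiplier, chosen so that $H$ spends exactly $R$ when it also wins their $C$-blocks. This multiplier is below $1$. It is at least $R-3m\varepsilon=B/s$ if $b>b_0$, and at least $(R-3m\varepsilon)/m$ otherwise. In both cases these challengers win exactly their $D$- and $E$-blocks and spend their reports. We have a bidding equilibrium in which $i$ does not gain.

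Suppose instead that $H$ reports $R'<R$. Give everyone the multiplier $\mu=(R'/m+b_0)/(1+b_0)<1$. Challenger $i$ wins $D_i\cup E_i$ and a fraction $b_0(1-\mu)/\mu$ of $C_i$. All reported budgets are spent, and $H$ is worse off.

The reports therefore form a pure SPE, with $V_H=m$ and $V_i=s+\varepsilon$. Compare it with giving $H$ a fraction $R$ of each $C_i$ and challenger $i$ the rest. As $\varepsilon\to0$, the ratio of Nash welfares tends to
$$R^R(mR)^{1-R}=R\,m^{1-R}=\frac{m}{e\ln m}.\qquad∎$$

**Remark 6.2.** Unlike Theorem 5.1, this lower bound depends on the selection, and the challengers only weakly prefer their low reports.

## Appendix A: Existence of Bidding Equilibria

*Proof of Lemma 3.2.* Allocations form a convex, weak-* compact subset of $(L^\infty)^n$. Extend the definition of spend to all pairs $(\mu,x)$ by $S_a=\int x_a\max_{j\ne a}\mu_jv_j$. Both $V_a$ and $S_a$ are jointly continuous in $(\mu,x)$.

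Map $(\mu,x)$ to the set of pairs $(\mu',x')$ such that:

- $x'$ maximizes $\sum_a\int\mu_av_ax_a'$;
- each $\mu_a'$ maximizes $\mu_a'\,\big(t_aV_a(x)-S_a(\mu,x)\big)$ over $[t_a,M]$.

This correspondence has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point.

At the fixed point, queries go to highest bidders. If $S_a>t_aV_a$, then $\mu_a=t_a$, which contradicts $S_a\le\mu_aV_a$. If $S_a<t_aV_a$, then $\mu_a=M$. So the fixed point is a bidding equilibrium. The conditions of Definition 3.1 are closed in $(t,\mu,x)$, which gives the remaining assertions. ∎

For budgets, the same argument applies with $\mu_a\in[0,M]$ and with $b_a$ in place of $t_aV_a$. In the market of Section 6, choose $M$ so that $M$ times every positive value exceeds $1$. An advertiser at the cap must then win every block it values, since otherwise that block would cost more than all budgets together. This gives a bidding equilibrium in the sense of Section 6.

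## Appendix B: Proof of Lemma 5.3

We pass to subsequences freely. Since $\bar t_G>0$, we may assume $\mu_G\ge2$.

*The sequence $h$ is bounded.* Suppose $h\to\infty$. Then $y\to0$, since $hy\le2$. By Claim 5.2, every $\mu_i\le2$, so $G$ pays at most $2m\xi^2$ on the side blocks.

If the constraint of $G$ is tight, then $hy\to\bar t_G$, and the link payment $\eta hyF(y)$ of $H$ tends to infinity. If $G$ is at the cap, then $\gamma\ge1/\xi$, and the same payment, written as $\gamma(e^{-z}-e^{-L})$, again tends to infinity. Both cases contradict $S_H\le V_H\le2$.

Hence $h\to\bar h<\infty$. In particular, $H$ is below the cap, and $S_H\to\bar t_H$.

*The link.* If $y=1$ along the sequence, the constraint of $G$ gives $\bar h\le\bar t_G$, and $H$ pays nothing on the link.

If $y<1$, then $\gamma\le\eta h/f(1)$ is bounded by (4). So the constraint of $G$ is tight, and its side payments are at most $m\xi\gamma\to0$. It follows that $hy\to\bar t_G$.

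In both cases, $y\to\min\{1,\bar t_G/\bar h\}$, and the link payment of $H$ tends to $\eta\bar t_GF(\bar t_G/\bar h)$.

*The main blocks.* Let $b=\theta^ih\to\bar b$. On main block $i$, advertiser $H$ pays $w\mu_i(1-y_i)$, and the challenger pays $wby_i(1+\eta y_i/2)$. We show that the former tends to $\varphi(\bar t_i,\bar b)$.

If $\bar b=0$, the bids of $H$ tend to zero, and so does its payment. If $\bar b>\bar t_i$, Claim 5.2 gives $y_i=0$ and a limiting payment of $w\bar t_i$. It remains to consider $0<\bar b\le\bar t_i$.

Suppose $y_i=1$ along the sequence. The side block is worth only $\xi^2$, so the challenger's constraint gives $\bar t_i\ge\bar b(1+\eta/2)$. Thus $Y(\bar t_i,\bar b)=1$, and both the payment and $\varphi$ vanish.

Suppose instead that $y_i<1$. Then
$$t_i\le\mu_i\le b(1+\eta y_i),$$
with equality on the right when $y_i>0$. The challenger is below the cap, and its value and payment on the side block tend to zero. Its tight constraint therefore gives
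$$\bar y_i\big(\bar t_i-\bar b(1+\eta\bar y_i/2)\big)=0.$$
If $\bar y_i>0$, then $\bar y_i=Y(\bar t_i,\bar b)$ and $\mu_i\to\bar b(1+\eta\bar y_i)$. If $\bar y_i=0$, the bounds on $\mu_i$ force $\bar t_i=\bar b$ and $\mu_i\to\bar t_i$, so again $\bar y_i=Y(\bar t_i,\bar b)$. In either case, the payment tends to $\varphi(\bar t_i,\bar b)$.

Adding the payments of $H$ on the link and the main blocks proves (6). ∎
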